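\documentclass[journal,onecolumn,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\allowdisplaybreaks

\begin{document}

\title{On the Gap Between the Capacity of the Binary Insertion Channel and Its Expansion for Small Insertion Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary insertion channel, each input bit is followed by a uniformly random bit with probability $\alpha$. Tegin and Duman studied the leading terms of the expansion of its capacity at $\alpha=0$. We ask how accurate this expansion can be made. We continue it to all orders, correcting its linear coefficient, and then find an error that further terms do not remove. For a constant $\kappa_0>0$ and $\alpha\to0$, every partial sum with between $2/\alpha$ and $\kappa_0\alpha^{-1}\ln(1/\alpha)$ terms exceeds the capacity by $4^{-(1+o(1))\alpha^{-1}\ln\ln(1/\alpha)}$. No shorter partial sum attains a better exponent uniformly on $[\alpha/2,\alpha]$. It follows that, for every sufficiently small $\alpha>0$, the expansion fails to converge to the capacity. The expansion of the rate of independent and identically distributed (i.i.d.) uniform inputs, in contrast, converges to that rate for small $\alpha$.
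\end{abstract}

\section{Introduction}

Dobrushin \cite{dobrushin} expressed the capacity of a memoryless synchronization-error channel as a limit of normalized mutual informations. This limit is hard to evaluate; see the survey \cite{overview}. Exact values were recently found for some sticky channels \cite{kovacevic,bouette}, which preserve the runs of the input. Channels that insert random bits lack this structure, and they have mainly been studied through bounds such as those of \cite{vtr}.

A second line of work expands the capacity around the noiseless channel. For deletions, the leading behavior was found in \cite{kms,km}, and Kanoria and Montanari \cite{km} reached the quadratic term and proposed series expansion as a systematic way to compute capacities. Duplications were treated in \cite{ramezani}. Tegin and Duman \cite{td,tdfull} brought the method to the channel that inserts a uniform bit after each input bit with probability $\alpha$. Their expansion stops at the linear term, with remainder $O(\alpha^{3/2-\epsilon})$. We know of no published expansion for this channel that goes further.

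This paper shows how far that expansion can be taken. All of its terms exist. However, the partial sums level off strictly above the capacity, and we determine the exponent of the difference. Rates are in nats, $h$ is the binary entropy function, and
\[
\Lambda=\ln(1/\alpha),\qquad \lambda=\ln\ln(1/\alpha).
\]

\begin{theorem}\label{thm:main}
Let $C(\alpha)$ be the capacity of the binary insertion channel. There are real numbers $c_1,c_2,\dots$, with $c_1=\sum_{l\ge1}2^{-l-1}l\ln l$, and a constant $\kappa_0>0$, such that the partial sums
\[
S_N(\alpha)=\ln2-h(\alpha)+\sum_{k=1}^Nc_k\alpha^k
\]
have the following properties as $\alpha\downarrow0$.
\begin{enumerate}
\item[(a)] For each fixed $N$, $C(\alpha)=S_N(\alpha)+O_N(\alpha^{N+1})$.
\item[(b)] Uniformly for $2/\alpha\le N\le\kappa_0\Lambda/\alpha$,
\begin{equation}\label{eq:gap}
S_N(\alpha)-C(\alpha)=4^{-(\lambda+O(\ln\lambda))/\alpha}.
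\end{equation}
\end{enumerate}
\end{theorem}

Part (b) is the main result. It is both an upper and a lower bound, and the lower bound limits the series method.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] As $\alpha\downarrow0$,
\[
\min_{N\le\kappa_0\Lambda/\alpha}\ \max_{\alpha/2\le t\le\alpha}|S_N(t)-C(t)|=4^{-(\lambda+O(\ln\lambda))/\alpha}.
\]
\item[(b)] There is $\alpha_0>0$ such that $\lim_{N\to\infty}S_N(\alpha)=C(\alpha)$ holds for no $\alpha\in(0,\alpha_0)$.
\item[(c)] On no interval $(0,\alpha_1)$ is $C(\alpha)$ a finite sum $\sum_{j\ge0}f_j(\alpha)(\ln\alpha)^j$ with all $f_j$ analytic at $0$. The rate of the i.i.d.\ uniform input does have this form for small $\alpha$.
\end{enumerate}
\end{corollary}

We do not decide whether the series diverges or converges to a value larger than the capacity.

Theorem \ref{thm:main}(a) also corrects \cite[Th.~1]{td}. In bits, it gives the capacity as $1+\alpha\log_2\alpha+G_1\alpha+O(\alpha^2)$ with
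\[
G_1=-\log_2e+\sum_{l\ge1}2^{-l-1}l\log_2l\approx-0.1542,
\]
whereas \cite{td} states $G_1\approx0.4901$. The double sum in \cite[Lemma 8]{td} is a contribution per run, and a uniform input has one run per two bits on average. Halving that term gives the value above.

The gap \eqref{eq:gap} arises as follows. By inverting the channel, we write the rate as a function of the output law alone. The series computes the maximum of a finite-window version of this function over all stationary laws, including laws that no input produces. Long input runs raise the rate by making insertions indistinguishable. A run of length $m$ stays unbroken with probability about $e^{-\alpha m/2}$, so its reward is inflated by $e^{\alpha m/2}$ when it is credited to the output. The unconstrained maximizer therefore prefers the word $0^{2a}$ to $0^a10^a$ by a factor that is doubly exponential in $\alpha a$. No input can make this factor much larger than $2/\alpha$, because the channel itself inserts the middle $1$. The conflict begins at $a\approx\lambda/\alpha$, where these words have probability about $4^{-a}$.

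Inverting a channel to compute its capacity is Muroga's method \cite{muroga}. The closest use for synchronization errors is by Cheraghchi and Ribeiro \cite{sticky}, who solve the optimality equations for sticky channels and find that their solutions are not valid output laws. We take the splitting of the rate into output entropy and ambiguity of the error pattern from \cite{km,td}. Chain-rule expressions for the ambiguity appear in \cite{isw}, and complex noise parameters were used to study entropy rates in \cite{hanmarcus}.

Section \ref{sec:prelim} collects definitions and standard tools, and Section \ref{sec:rate} expresses the rate through the output law. Section \ref{sec:main} constructs the series and proves the achievability and converse bounds. Section \ref{sec:concl} concludes.

\textit{Notation:} We write $x_i^j=x_i\cdots x_j$, $|x|$ for the length of a word, and $\sigma$ for the left shift. The symbol $\kappa$ denotes a positive absolute constant that may decrease from line to line. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript indicates otherwise. All $o(\cdot)$ terms are uniform over words and positions.

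\section{Preliminaries}\label{sec:prelim}

The insertion pattern $A_1,A_2,\dots$ is i.i.d.\ Bernoulli$(\alpha)$. The output $Y(x)$ is formed by writing an independent uniform bit after each $x_i$ with $A_i=1$. We call such an $i$ an insertion site, and we put $K_i=A_1+\dots+A_i$. For a stationary law $P$ on $\{0,1\}^{\mathbb N}$, let $I(P)=\lim_n\frac1nI(X_1^n;Y(X_1^n))$. Lemma \ref{lem:rate} shows that the limit exists.

\begin{theorem}[Dobrushin \cite{dobrushin}; see {\cite[Sec.~II]{td}}]\label{thm:dob}
The capacity equals $\lim_n\frac1n\max I(X_1^n;Y(X_1^n))$. It also equals the supremum of $I(P)$ over stationary ergodic $P$.
\end{theorem}

Hence $C(\alpha)=\sup_PI(P)$ over all stationary $P$.

Let $\cF_n$ be the space of complex functions of a binary sequence that depend only on its first $n$ bits. We use the norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$, the latter with respect to the uniform law. For a stationary law $Q$, we write $Q(f)$ for the mean of $f$ and $Q(y)$ for the probability of a word $y$. We write $D(Q)$ for $\ln2$ minus the entropy rate of $Q$. For real $f\in\cF_n$, define
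\[
\Pi(f)=\max_{Q\text{ stationary}}\{Q(f)-D(Q)\}.
\]
The following facts are standard \cite{pp}. The number $e^{\Pi(f)}$ is the Perron eigenvalue of the operator
\[
(\cL_fu)(y)=\tfrac12\sum_{b\in\{0,1\}}e^{f(by)}u(by)
\]
on $\cF_n$. The maximizer $Q_f$ is a Markov chain of order at most $n$, and $\frac{d}{dt}\Pi(f+tf')=Q_{f+tf'}(f')$ for real $f'\in\cF_n$. Put $q_f(y)=2^{|y|}Q_f(y)$. For $|y|=m\ge n$,
\begin{equation}\label{eq:gibbs}
q_f(y)=u(y_1^n)\,u'(y_{m-n+1}^m)\exp\sum_{i=1}^{m-n}\big(f(y_i^{i+n-1})-\Pi(f)\big),
\end{equation}
where $u$ and $u'$ are suitably normalized right and left Perron vectors.

Let $y\setminus p$ be the word $y$ with its $p$-th bit removed. If $y$ has at least $n$ bits on each side of position $p$, let $\nabla f(y,p)$ be the sum of $f$ over the length-$n$ windows of $y\setminus p$, minus the same sum for $y$.

\begin{lemma}\label{lem:pressure}
Let $f,f'\in\cF_n$ be real, with $\|f\|_\infty,\|f'\|_\infty\le t$.
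\begin{enumerate}
\item[(i)] If $|y|\le n$, then $e^{-4nt}\le q_f(y)\le e^{4nt}$.
\item[(ii)] $|\Pi(f)|\le t$ and $|\Pi(f)-\Pi(f')|\le e^{4nt}\|f-f'\|_1$.
\item[(iii)] For every word $y$ and position $p$, the number $\ln\big(q_f(y\setminus p)/q_f(y)\big)-\Pi(f)$ lies between the least and greatest values of $\nabla f(wyw',n+p)$ over $w,w'\in\{0,1\}^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The entries of $2^n\cL_f^n$ lie in $[e^{-nt},e^{nt}]$, so each of $u,u'$ varies by a factor of at most $e^{2nt}$. Their product has uniform mean $1$, which gives (i). For (ii), integrate the derivative of $\Pi$ along a segment, using $\Pi(0)=0$ and (i). For (iii), note that $q_f(y)$ is the average of $q_f(wyw')$ over $w,w'$, and likewise for $y\setminus p$. Then compare corresponding terms by \eqref{eq:gibbs}.
\end{proof}

We also need two results from complex analysis \cite{ransford}.
\begin{itemize}
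\item \emph{Bernstein's lemma.} A polynomial of degree at most $n$ with modulus at most $1$ on $[-1,1]$ has modulus at most $|z+\sqrt{z^2-1}|^n$ at $z\in\mathbb C$, where the branch of modulus at least $1$ is used. By applying linear functionals, the same holds for polynomials with coefficients in a normed space.
\item \emph{Two-constants theorem, for a slit disc.} There is an absolute $\omega>0$ such that an analytic function with modulus at most $1$ on $|z|<\rho$, and at most $\epsilon\le1$ on $[0,\rho)$, has modulus at most $\epsilon^\omega$ on $|z|\le\rho/2$.
\end{itemize}

\section{Decomposing the Rate: Passing to the Output Law}\label{sec:rate}

For a fixed word $x$ of length $n$, define
\[
F(x)=H(A_1^n\mid Y(x)),\qquad g_n(x)=H(A_1\mid Y(x)).
\]
All patterns compatible with a given input and output have the same number of insertions, so they are equally likely. Thus $F(x)$ is the mean logarithm of the number of compatible patterns. Knowing $K_p$ splits the output into two independent parts, and so
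\begin{equation}\label{eq:cut}
F(x)=F(x_1^p)+F(x_{p+1}^n)+H(K_p\mid Y(x)).
\end{equation}
Taking $p=1$ repeatedly gives $F(x)=\sum_{i=1}^ng_{n-i+1}(x_i^n)$. The word $Y(x_1^{n+1})$ is obtained from $Y(x_1^n)$ by appending an independent word. By data processing,
\begin{equation}\label{eq:mono}
0=g_1\le g_2\le\dots\le h(\alpha).
\end{equation}
We regard $g_n$ as an element of $\cF_n$ and put $g=\lim_ng_n$.

To invert the channel, we allow insertions with complex weights. Let $w=(w_k)_{k\ge0}$ satisfy $\sum w_k=1$ and $\sum(k+1)|w_k|<\infty$. Form $\tilde x$ from $x$ by writing a \emph{burst} of $k_i$ independent uniform bits after each $x_i$. Let $\E^w$ denote averaging over these bits and summing over the lengths with product weights $\prod_iw_{k_i}$. We only apply it to quantities that depend on finitely many bursts. Define
\[
(T_wf)(x)=\E^w\sum_{j=0}^{k_1}f(\sigma^j\tilde x).
\]
This operator maps $\cF_n$ to itself. For fixed burst lengths, $\sigma^j\tilde x$ is uniform when $x$ is uniform. Hence the norm of $T_w$ on $\cF_n$ is at most $(\sum_k(k+1)|w_k|)^n$, for both $\|\cdot\|_\infty$ and $\|\cdot\|_1$.

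Put $\hat w(t)=\sum_kw_kt^{k+1}$. Inserting with $w$ and then with $w'$ again places a burst of uniform bits after each original bit. The two sums over $j$ combine into one sum over $x_1$ and its burst. Therefore $T_wT_{w'}=T_{w''}$, where $\hat w''=\hat w\circ\hat w'$.

The channel corresponds to $W=T_w$ with $\hat w(t)=(1-\alpha)t+\alpha t^2$. The solution of $\hat w(\hat v(t))=t$ is given by
\begin{equation}\label{eq:v}
v_k=\frac1{k+1}\binom{2k}{k}\frac{(-\alpha)^k}{(1-\alpha)^{2k+1}}.
\end{equation}
For small complex $\alpha$, we have $\sum v_k=1$, $v_0=1+O(|\alpha|)$, and $|v_k|\le(5|\alpha|)^k$ for $k\ge1$. Thus $V=T_v$ is the inverse of $W$ on each finite-dimensional space $\cF_n$. It is analytic in $\alpha$, and in both norms
\begin{equation}\label{eq:Vnorm}
\|V\|_{\cF_n\to\cF_n}\le e^{O(|\alpha|n)}.
\end{equation}

\begin{lemma}\label{lem:rate}
For every stationary $P$, the formula $(1+\alpha)Q(f)=P(Wf)$ defines a stationary law $Q$, which we call the output law of $P$. Moreover,
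\[
I(P)=\ln2-h(\alpha)+P(g)-(1+\alpha)D(Q).
\]
\end{lemma}
\begin{proof}
Let $R$ be the law of the infinite output, and let $R'$ be its law after an independent uniform bit is put in front. Then $Q=(R+\alpha R')/(1+\alpha)$. The shift maps $R$ to $(1-\alpha)R+\alpha R'$ and maps $R'$ to $R$, so $Q$ is stationary.

The entropies of the first $m$ bits under $Q$ and $R$ differ by $O(1)$. The length of $Y(X_1^n)$ has entropy $O(\ln n)$, and its mean deviation from $(1+\alpha)n$ is $O(\sqrt n)$. Hence $H(Y(X_1^n))/n\to(1+\alpha)(\ln2-D(Q))$. Finally, $H(Y(x))=n(h(\alpha)+\alpha\ln2)-F(x)$, and $\frac1n\E F(X_1^n)=\frac1n\sum_{m\le n}P(g_m)\to P(g)$.
\end{proof}

We now define
\[
\phi_n=Vg_n,\qquad M_n(\alpha)=(1+\alpha)\Pi(\phi_n),\qquad \tilde C(\alpha)=C(\alpha)-\ln2+h(\alpha).
\]
Since $P(g_n)=(1+\alpha)Q(\phi_n)$, the number $M_n$ is obtained from
\begin{equation}\label{eq:Ctilde}
\tilde C(\alpha)=\sup_P\{P(g)-(1+\alpha)D(Q)\}
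\end{equation}
by replacing $g$ with $g_n$ and dropping the requirement that $Q$ be an output law.

\section{Capacity of the Insertion Channel Beyond All Orders}\label{sec:main}

We compare both the series and the capacity with $M_L$, where
\[
L=\lceil\lambda^2/\alpha\rceil .
\]
Statements involving $L$ are for sufficiently small $\alpha>0$. This choice makes $e^{-\kappa L}$ negligible compared with \eqref{eq:gap}, while $e^{O(\alpha L)}=\alpha^{-o(1)}$.

\subsection{Bounds on $g_n$ and $\phi_n$}

Let $g_n^+(x)$ be the supremum of $g$ over sequences that begin with $x_1^n$. The functions $g_n$ are polynomials in $\alpha$, so $g_n$ and $\phi_n$ are defined for small complex $\alpha$.

\begin{lemma}\label{lem:local}
For $0\le\alpha\le1/100$, we have $\|g_n^+-g_n\|_1=O(e^{-\kappa n})$. There is $r>0$ such that, for complex $|\alpha|\le r$,
\begin{gather}
\|g_{n+1}-g_n\|_1+\|\phi_{n+1}-\phi_n\|_1=O(e^{-\kappa n}),\label{eq:L1}\\
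\|\phi_n\|_\infty\le e^{O(|\alpha|n)}h(|\alpha|).\label{eq:sup}
\end{gather}
\end{lemma}
\begin{proof}
For the first claim, assume $n\ge40$ and put $m=\lfloor n/2\rfloor$ and $k=\lfloor m/20\rfloor$. Fix a word $x$ of length $n'\ge n$ and let $Y=Y(x)$. Then $g_n(x)=H(A_1\mid Y,K_n)$, so
\[
g_{n'}(x)-g_n(x)=I(A_1;K_n\mid Y).
\]
A \emph{placement} is a sequence $1=t_1<\dots<t_m\le m+k$ with steps $1$ or $2$. It \emph{fits} if $Y_{t_i}=x_i$ for all $i\le m$. Let $\mathcal G$ be the event that, for some $2\le j\le m$, all fitting placements have the same $t_j$. Let $\mathcal E=\{K_n>k\}$. A Chernoff bound gives $\Pr(\mathcal E)=O(e^{-\kappa n})$.

Condition on $\mathcal E^c$ and on an output in $\mathcal G$. The true positions of $x_1,\dots,x_m$ form a fitting placement, so $K_{j-1}$ is determined. The pattern is then uniform on the product of a set of values of $A_1^{j-1}$ and a set of values of $A_j^{n'}$. In particular, $A_1$ and $K_n$ are independent. It follows that
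\[
g_{n'}(x)-g_n(x)\le h(\Pr(\mathcal E))+\Pr(\mathcal E)+\Pr(\mathcal G^c).
\]
The right side depends only on $x_1^n$, so it also bounds $g_n^+(x)-g_n(x)$.

Now let $x$ be uniform, so that $Y_1^n$ is uniform. The pointwise maximum $t$ and minimum $t'$ of all fitting placements are fitting placements. On $\mathcal G^c$, they satisfy $t_i>t_i'$ and $Y_{t_i}=Y_{t_i'}$ for $2\le i\le m$. For a fixed such pair, each equation determines a new bit from an earlier one, so the equations hold with probability $2^{1-m}$. There are at most $e^{mh(1/20)}\le e^{m/5}$ placements. The mean of $\Pr(\mathcal G^c)$ is therefore at most $e^{2m/5}2^{1-m}$, and the first claim follows.

The polynomial $g_{n+1}-g_n$ has degree at most $n+1$. By \eqref{eq:mono} and the first claim, its $\|\cdot\|_1$ norm is $O(e^{-\kappa n})$ on $[0,1/100]$. The growth factor per degree in Bernstein's lemma tends to $1$ near this interval. So a bound of the same form holds on a small disc $|\alpha|\le r$. Applying \eqref{eq:Vnorm} and decreasing $r$ gives \eqref{eq:L1}.

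Finally, $g_n(x)$ is a sum over channel realizations of a weight $(\alpha/2)^{K_n}(1-\alpha)^{n-K_n}$ times minus the logarithm of the posterior probability of $A_1$. The second factor is nonnegative and does not depend on $\alpha$. Put $\tau=|\alpha|+|1-\alpha|\in[1,1+2|\alpha|]$. The absolute weights are $\tau^n$ times the probabilities for the real parameter $|\alpha|/\tau$. Hence $|g_n(x)|\le\tau^nh(|\alpha|)$, and \eqref{eq:Vnorm} gives \eqref{eq:sup}.
\end{proof}

In particular, $\|\phi_L\|_\infty\le\alpha^{1-o(1)}$. For functions in $\cF_L$ of this size, the factor $e^{4nt}$ in Lemma \ref{lem:pressure} is at most $\exp(\alpha^{-o(1)})$.

\subsection{Calculation of the Series}

\begin{lemma}\label{lem:analytic}
There are $\delta>0$ and $n_0\ge3$ such that the following holds for $n\ge n_0$. Both $M_n$ and $M_{n+1}$ extend analytically to the disc $|\alpha|\le\rho_n:=\delta(\ln n)/n$, and on this disc
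\[
|M_n|\le1,\qquad |M_{n+1}-M_n|=O(e^{-\kappa n}).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:sup}, we can choose $\delta$ so that, for large $n$, we have $\|\phi_m\|_\infty\le n^{-0.9}$ for all $m\le n$ and $|\alpha|\le3\rho_n$. With respect to the uniform law on $x\in\{0,1\}^n$, the operator $\cL_{\phi_n}^n$ has kernel $e^{U(x,y)}$, where
\[
U(x,y)=\sum_{i=0}^{n-1}\phi_n(\sigma^i(xy)),\qquad x,y\in\{0,1\}^n.
\]
Let $m=\lceil n^{0.2}\rceil$. Let $U'$ be the same sum with $\phi_m$ in place of $\phi_n$, and let $\mu$ be the uniform mean of $\phi_m$. For uniform $x$ and $y$, \eqref{eq:L1} gives $\E|U-U'|=O(ne^{-\kappa m})$. Each of the $2n$ bits affects $U'$ by $O(n^{-0.7})$. The bounded differences inequality \cite{mcdiarmid}, applied to real and imaginary parts, gives $\Pr(|U'-n\mu|>0.01)=O(e^{-\kappa n^{0.4}})$. Therefore
\[
\Pr(|U-n\mu|>0.02)=O(e^{-\kappa n^{0.2}}).
\]
Since $|U-n\mu|\le2n^{0.1}$ always, we obtain $\E|e^{U-n\mu}-1|^2\le1/100$ for large $n$.

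Thus $e^{-n\mu}\cL_{\phi_n}^n$ is within $1/10$, in the $L^2$ operator norm, of the orthogonal projection onto the constants. Along the segment joining these two operators, the spectrum stays within $1/10$ of $\{0,1\}$. So there is exactly one eigenvalue $\zeta$ with $|\zeta-1|\le1/10$, counted with multiplicity, and all others have modulus at most $1/10$. Being simple, $\zeta$ is analytic in $\alpha$. For real $\alpha$, it is the Perron eigenvalue. Hence
\[
M_n=(1+\alpha)\big(\mu+n^{-1}\ln\zeta\big),
\]
with the principal logarithm, is an analytic extension to $|\alpha|<3\rho_n$. Its modulus is at most $1/2$ for large $n$.

On the segment $[0,3\rho_{n+1})$, Lemma \ref{lem:pressure}(ii) and \eqref{eq:L1} give $|M_{n+1}-M_n|=O(e^{-\kappa n})$. The two-constants theorem extends this bound, with a smaller $\kappa$, to $|\alpha|\le\frac32\rho_{n+1}$. This radius exceeds $\rho_n$.
\end{proof}

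Let $c_k$ be the limit of the $k$-th Taylor coefficient of $M_n$ at $0$ as $n\to\infty$. It exists because the $k$-th coefficient of $M_{n+1}-M_n$ is $O(e^{-\kappa n}\rho_n^{-k})$. Note that $M_n(0)=0$. Put $s_N=\sum_{k=1}^Nc_k\alpha^k$.

\begin{lemma}\label{lem:series}
We have $c_1=\sum_{l\ge1}2^{-l-1}l\ln l$. For fixed $N$, $s_N-M_L=O_N(\alpha^{N+1})$. There is $\kappa_0>0$ such that, uniformly for $2/\alpha\le N\le\kappa_0\Lambda/\alpha$,
\[
|s_N-M_L|\le e^{-(2-o(1))\lambda/\alpha}.
\]
\end{lemma}
\begin{proof}
Let $[M_L]_N$ be the Taylor polynomial of degree $N$ of $M_L$, evaluated at $\alpha$. Here the index $L$ is held fixed when taking Taylor coefficients. For $n\ge L$ we have $\ln n\ge\Lambda$. So for $k\le\kappa_0\Lambda/\alpha$,
\[
(\alpha/\rho_n)^k\le e^{k\alpha/\rho_n}\le e^{\kappa_0n/\delta}.
\]
If $\kappa_0$ is small enough, then for all $N\le\kappa_0\Lambda/\alpha$,
\[
|s_N-[M_L]_N|\le N\sum_{n\ge L}O(e^{-\kappa n})e^{\kappa_0n/\delta}=O(e^{-\kappa L}).
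\]
Next, $\alpha/\rho_L=O(\lambda^2/\Lambda)$. For $N\ge2/\alpha$, Cauchy's estimates give
\[
|M_L-[M_L]_N|\le2(\alpha/\rho_L)^{N+1}\le e^{-(2-o(1))\lambda/\alpha}.
\]
For fixed $N$, we apply Cauchy's estimates instead to each term of $M_L=M_{n_0}+\sum_{n_0\le n<L}(M_{n+1}-M_n)$. This bounds the remainder by $O(\alpha^{N+1})\sum_{n\ge n_0}e^{-\kappa n}\rho_n^{-N-1}=O_N(\alpha^{N+1})$.

At $\alpha=0$, we have $g_n=0$ and $V$ is the identity. So $M_n'(0)$ is the derivative at $0$ of the uniform mean of $g_n$. Taking Ces\`aro means, $c_1$ is the limit of $\frac1n\frac{d}{d\alpha}\E F(X_1^n)$ at $\alpha=0$, for uniform $X_1^n$. This quantity is the mean logarithm of the number of compatible patterns, given exactly one insertion. In that case the output is uniform and independent of the insertion site. The number of compatible patterns is the length of the run of $Y_2^{n+1}$ containing the inserted bit. As $n\to\infty$, this length equals $l$ with probability tending to $l2^{-l-1}$, and its tails are uniformly exponential.
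\end{proof}

\subsection{Calculation of $\nabla\phi_L$}

We first show that the position of a run boundary in the output is nearly determined. The estimate must hold for every input word, because the gap \eqref{eq:gap} comes from very atypical words.

\begin{lemma}\label{lem:boundary}
If $|x|=n\le2L$ and $x_p\ne x_{p+1}$, then $H(K_p\mid Y(x))\le\alpha^{1/4}$.
\end{lemma}
\begin{proof}
Let $k=\lceil\alpha^{-1/3}\rceil$. For $1\le d\le k$, let $b_d$ be the least $i\ge p$ such that $i+d>n$ or $x_i\ne x_{i+d}$. Call a pattern \emph{sparse} if it has at most $k$ sites, its sites are more than $20k$ apart, and none is within distance $20k$ of $p,b_1,\dots,b_k$. The pattern fails to be sparse with probability
\[
O(\alpha n/k+\alpha^2nk+\alpha k^2)\le\alpha^{1/3-o(1)}.
\]

We claim that two sparse patterns $A,A'$ compatible with the same output have $K_p=K_p'$. Put $\Delta_i=K_i-K_i'$, so that $|\Delta_i|\le k$ and $\Delta_n=0$. Suppose, without loss of generality, that $\Delta_p=d>0$.

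Call $i$ \emph{quiet} if neither pattern has a site in $[i,i+k]$. If $i$ is quiet and $\Delta_i=e>0$, then
\begin{equation}\label{eq:quiet}
i+e\le n\quad\text{and}\quad x_i=x_{i+e}.
\end{equation}
Indeed, $i+e>n$ would force $\Delta_n=e$. Also, $A$ places $x_i$ at the output position where $A'$ places $x_{i+e}$. Both $p$ and $b=b_d$ are quiet, so \eqref{eq:quiet} gives $d\ge2$ and $\Delta_b\ne d$. In particular $b>p$, and $x_i=x_{i+d}$ for $p\le i<b$.

Group the sites of the two patterns in $[p,b]$ into clusters by linking sites at distance at most $5k$. By sparsity, a cluster contains at most one site of each pattern. The first cluster with a nonzero net effect on $\Delta$ is therefore a single site $j$, and $j+20k<b$. Every $i\in[j+1,j+2k]$ is quiet, with the same value $\Delta_i=e=d\pm1\ge1$. For these $i$, we have $x_{i+e}=x_i=x_{i+d}$. Since $|e-d|=1$, the word $x$ is constant on more than $d$ consecutive positions of $[p,b]$. By periodicity it is constant on $[p,b]$. This contradicts $x_p\ne x_{p+1}$ and proves the claim.

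Now let $A'$ be a conditionally independent copy of $A$ given $Y(x)$. It has the same law as $A$, so $\epsilon:=\Pr(K_p\ne K_p')\le\alpha^{1/3-o(1)}$. Fano's inequality gives
\[
H(K_p\mid Y(x))\le H(K_p\mid K_p')\le h(\epsilon)+\epsilon\ln n\le\alpha^{1/4}.\qedhere
\]
\end{proof}

Define $d_m=g_m(0^m)-g_{m-1}(0^{m-1})$ for $2\le m\le L$, and $d_m=0$ for $m>L$. By \eqref{eq:mono}, $d_m\ge0$ and $\sum_md_m\le h(\alpha)$. Let
\[
\theta=\sum_{k\ge0}v_k2^{-k}=1+\frac\alpha2+O(\alpha^2).
\]
This is the total weight, under $\E^v$, of bursts made up only of a prescribed symbol, including the empty burst. For $a,b\ge0$, put
\[
J(a,b)=\sum_{i=1}^a\sum_{j=1}^bd_{i+j},\qquad
J_\theta(a,b)=\sum_{i=1}^a\sum_{j=1}^b\theta^{i+j-1}d_{i+j}.
\]

\begin{lemma}\label{lem:nabla}
Let $y$ have at least $L$ bits on each side of position $p$. Let $a$ and $b$ be the numbers of consecutive bits different from $y_p$ immediately to its left and right, each counted up to $L$. Then
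\[
\nabla\phi_L(y,p)=J_\theta(a,b)+O(\alpha^{1/5}).
\]
\end{lemma}
\begin{proof}
For a word $x$, define
\[
F_L(x)=\sum_{i=1}^{|x|}g_{m_i}(x_i^{i+m_i-1}),\qquad m_i=\min(L,|x|-i+1).
\]
This equals $F(x)$ when $|x|\le L$. If the last bit of $x$ differs from the first bit of $x'$, then
\begin{equation}\label{eq:additive}
0\le F_L(xx')-F_L(x)-F_L(x')\le\alpha^{1/4}.
\end{equation}
To see this, note that only windows crossing the boundary contribute, so we may assume $|x|,|x'|\le L$. By \eqref{eq:mono}, the difference lies between $0$ and $F(xx')-F(x)-F(x')$. Now apply \eqref{eq:cut} and Lemma \ref{lem:boundary}.

Let $\gamma(l)=F_L(0^l)=F_L(1^l)$. Then $\gamma(0)=\gamma(1)=0$ and $\gamma(l)-\gamma(l-1)=\sum_{m\le l}d_m$. Consequently,
\begin{equation}\label{eq:Jgamma}
J(a,b)=\gamma(a+b)-\gamma(a)-\gamma(b).
\end{equation}
Consider a word $xsx'$ with $s$ a single bit. Suppose that the maximal suffix of $x$ and the maximal prefix of $x'$ made of the symbol $1-s$ have lengths $\tilde a$ and $\tilde b$. Then
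\begin{equation}\label{eq:remove}
F_L(xx')-F_L(xsx')=J(\tilde a,\tilde b)+O(\alpha^{1/4}).
\end{equation}
If $\tilde a,\tilde b\ge1$, removing $s$ merges two runs. In this case, \eqref{eq:remove} follows by applying \eqref{eq:additive} at the boundaries of the runs involved. Otherwise, removing $s$ shortens one run of some length $l$. The same argument then gives $\gamma(l-1)-\gamma(l)+O(\alpha^{1/4})=O(\alpha^{1/4})$, and $J(\tilde a,\tilde b)=0$.

We now apply $V$. Write $y_{p-L}^{p+L}=usu'$ with $s=y_p$. Use the same bursts for the bits of $u$ and $u'$ in both $y$ and $y\setminus p$. The definition of $\phi_L=T_vg_L$ gives
\[
\nabla\phi_L(y,p)=\E^v\big[F_L(\tilde u\tilde u')-F_L(\tilde u\tilde s\tilde u')\big],
\]
because the windows starting in $\tilde u'$ cancel and all other windows have full length. The total absolute weight is $e^{O(\alpha L)}=\alpha^{-o(1)}$. The bracket has modulus at most $(L+|\tilde s|)h(\alpha)$. Hence we may take the burst after $s$ to be empty, with weight $1$, at a cost of $\alpha^{1-o(1)}$. By \eqref{eq:remove},
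\[
\nabla\phi_L(y,p)=\E^vJ(\tilde a,\tilde b)+O(\alpha^{1/4-o(1)}).
\]

Let $a^*$ and $b^*$ count only the original bits among the $\tilde a$ and $\tilde b$ bits. The function $J$ is $h(\alpha)$-Lipschitz in each variable. The number of burst bits, summed against the absolute weights, is at most $\alpha^{-o(1)}$. So replacing $(\tilde a,\tilde b)$ by $(a^*,b^*)$ costs $\alpha^{1-o(1)}$.

For $i,j\ge1$, the event $\{a^*\ge i,\ b^*\ge j\}$ is possible only if $i\le a$ and $j\le b$. In that case it occurs exactly when the bursts after the last $i$ bits of $u$ and the first $j-1$ bits of $u'$ contain only the symbol $1-s$. This has weight $\theta^{i+j-1}$. Thus $\E^vJ(a^*,b^*)=J_\theta(a,b)$.
\end{proof}

We next locate the scale at which $J_\theta$ passes $\Lambda$. Set
\[
\ell_0=\lfloor2(\lambda-\ln\lambda)/\alpha\rfloor,\qquad \ell_1=\lceil(\lambda+3\ln\lambda)/\alpha\rceil.
\]
Both are $o(L)$.

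\begin{lemma}\label{lem:threshold}
We have $\sum_{i,j\ge1,\ i+j\le\ell_0}\theta^{i+j-1}d_{i+j}=o(\Lambda)$ and $J_\theta(\ell_1,\ell_1)\ge2\Lambda$.
\end{lemma}
\begin{proof}
By \eqref{eq:Jgamma} and \eqref{eq:cut}, $J(\ell_0,\ell_0)\le H(K_{\ell_0})\le1+\ln(1+\alpha\ell_0)$. The last step uses the fact that the geometric law maximizes entropy at a given mean. The first sum is therefore at most $\theta^{\ell_0}J(\ell_0,\ell_0)=O(\Lambda(\ln\lambda)/\lambda)$.

For the second claim, we estimate $\gamma(l)=F(0^l)$ for $1/\alpha\le l\le L$. Suppose that $k$ zeros and $k'$ ones are inserted. A compatible pattern corresponds to a set of $k+k'$ output positions that contains all the ones, omits the first position, and has no two adjacent elements. Choosing its zeros one at a time shows that the number of such sets lies between
\[
\frac{\max(l-2k-2k',0)^k}{k!}\quad\text{and}\quad\frac{(l+k)^k}{k!}.
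\]
If $k+k'\le l/4$, the logarithm of this number is $k\ln l-\ln k!+O((k+k')^2/l)$. The opposite event has probability $O(e^{-\kappa l})$, and on it all terms are $O(l\ln l)$. Also, $\E(k+k')^2/l\le\alpha^{1-o(1)}$.

Put $s=\alpha l/2$, and let $Z$ be Poisson with mean $s$. The law of $k$ is binomial with parameters $l$ and $\alpha/2$, so it is within $l\alpha^2/4$ of the law of $Z$ in total variation. Both laws have fourth moment at most $\alpha^{-o(1)}$. Since $\ln k!\le k^2$, the Cauchy--Schwarz inequality gives $|\E\ln k!-\E\ln Z!|\le\alpha^{1/2-o(1)}$. Hence
\[
\gamma(l)=s\ln(2/\alpha)+\Gamma(s)+O(\alpha^{1/3}),\qquad \Gamma(s)=s\ln s-\E\ln Z!.
\]
We have $\E\frac1{Z+1}\le\frac1s$, and $t-\ln(1+t)\ge t^2/4$ on $[0,1]$. With Jensen's inequality, these give
\[
\Gamma''(s)=\frac1s-\E\ln\Big(1+\frac1{Z+1}\Big)\ge\frac14\,\E\frac1{(Z+1)^2}\ge\frac1{4(1+s)^2}.
\]
Let $m=\lceil2/\alpha\rceil$, which corresponds to a step of at least $1$ in $s$. Then
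\[
\sum_{\ell_1-m<i,j\le\ell_1}d_{i+j}=\gamma(2\ell_1)-2\gamma(2\ell_1-m)+\gamma(2\ell_1-2m)=\Omega(\lambda^{-2}).
\]
On this range, $\theta^{i+j-1}\ge\theta^{2\ell_1-2m}=\Omega(\Lambda\lambda^3)$. Thus $J_\theta(\ell_1,\ell_1)=\Omega(\Lambda\lambda)$.
\end{proof}

\subsection{Achievability}

We remove from $\phi_L$ the reward for constant windows longer than $\ell_0$. We then show that the resulting maximizer is exactly an output law.

\begin{lemma}[Achievability]\label{lem:ach}
We have $\tilde C(\alpha)\ge M_L-2^{-\ell_0}\exp(\alpha^{-o(1)})$.
\end{lemma}
\begin{proof}
\emph{Step 1: the target output.} Let $e_m$ be the indicator that the first $m$ bits are equal. Put
\[
\chi=\sum_{\ell_0<m\le L}\theta^{m-1}d_me_m,\qquad f=\phi_L-\chi,\qquad Q=Q_f,\qquad q=q_f.
\]
Then $0\le\chi\le\theta^Lh(\alpha)\le\alpha^{1-o(1)}$ and $\|\chi\|_1\le2^{-\ell_0}$.

Use the notation of Lemma \ref{lem:nabla}. If $a,b\ge1$, then $\nabla e_m$ counts the pairs $1\le i\le a$, $1\le j\le b$ with $i+j=m$. Otherwise $\nabla e_m\in\{0,-1\}$. Hence
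\[
\nabla f(y,p)=\sum_{i\le a,\ j\le b,\ i+j\le\ell_0}\theta^{i+j-1}d_{i+j}+O(\alpha^{1/5}).
\]
The sum is nonnegative. It is $o(\Lambda)$ by Lemma \ref{lem:threshold}, and it is at most $b\,\theta^Lh(\alpha)$. Let $\ell=\lceil\alpha^{-1/2}\rceil$. Call position $p$ of a word $y$ \emph{ordinary} if the symbol $y_p$ occurs again within the next $\ell$ positions of $y$. By Lemma \ref{lem:pressure}(ii) and (iii), for every word $y$,
\begin{equation}\label{eq:ratio}
\Big|\frac{q(y\setminus p)}{q(y)}-1\Big|\le
\begin{cases}
O(\alpha^{1/5}),&\text{if $p$ is ordinary},\\
\alpha^{-o(1)},&\text{otherwise}.
\end{cases}
\end{equation}
Among any $\ell$ consecutive positions, at most two are not ordinary, one for each symbol.

\emph{Step 2: the candidate input.} Define a linear functional on $\bigcup_n\cF_n$ by
\[
P(\psi)=(1+\alpha)Q(V\psi).
\]
Since $W1=1+\alpha$, we have $P(1)=1$. Telescoping gives $V(\psi\circ\sigma-\psi)=u\circ\sigma-u$, where $u(y)=\E^v\psi(\tilde y)$. So $P$ is shift invariant. Also, $P(W\psi)=(1+\alpha)Q(\psi)$. Once we show that $P(x)>0$ for every word $x$, it follows that $P$ is a stationary law with output law $Q$. It suffices to treat lengths $n=|x|$ that are multiples of $2L$.

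Label each original bit of $\tilde y$ by $0$, and label the $j$-th bit of a burst by $j$. Put $\bar v_j=\sum_{k\ge j}v_k$ and $\beta_j=\bar v_{j+1}/\bar v_j$. By \eqref{eq:v}, the $v_k$ alternate in sign and $|v_{k+1}/v_k|\le4\alpha/(1-\alpha)^2$. Hence $\bar v_j\ne0$ and $|\beta_j|\le5\alpha$.

In the sum defining $P$, the labels form a Markov chain with signed weights. The first label equals $j$ with weight $(1+\alpha)\bar v_j$. The transitions $j\to j+1$ and $j\to0$ have weights $\beta_j$ and $1-\beta_j$. Indeed, these weights multiply to $v_k$ for a completed burst of length $k$, and to $\bar v_k$ for a burst observed up to length $k$. The initial weights sum to $P(1)=1$, have absolute sum at most $2$, and are invariant under the transitions. We may therefore start the chain at time $0$.

Let $\pi$ be the weight of a label path, and let $\mathcal D\subseteq\{1,\dots,n\}$ be its set of positions with nonzero labels. Given the labels, the observed word equals $x$ with probability $2^{-|\mathcal D|}Q(x\setminus\mathcal D)$. Thus
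\begin{equation}\label{eq:paths}
\frac{P(x)}{Q(x)}=\sum_{\text{paths}}\pi\,\frac{q(x\setminus\mathcal D)}{q(x)}=\sum_{\text{paths}}\pi\prod_{i\in\mathcal D}r_i.
\end{equation}
Here the positions of $\mathcal D$ are removed from left to right, and $r_i$ is the factor by which $q$ changes when position $i$ is removed. At that moment, the bits to the right of $i$ are untouched. So $|r_i-1|\le\epsilon_i$, where $\epsilon_i$ is the bound in \eqref{eq:ratio} for position $i$ of $x$.

\emph{Step 3: positivity.} Let the \emph{state} at time $i$ consist of the current label and the last $L$ retained bits of $x_1^i$, or all of them if there are fewer. Since $Q$ is Markov of order at most $L$, the factor $r_i$ is determined by $x$, $i$ and the state at time $i-1$. Divide $\{1,\dots,n\}$ into blocks of length $2L$. Then \eqref{eq:paths} is the total mass obtained by applying one signed kernel per block to the initial measure on states.

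Fix a block. Let $\cK$ be its kernel, and let $\cK^0$ be the same kernel without the factors $r_i$. We measure signed measures by their absolute sum. Each row of $\cK^0$ has mass $1$ and norm at most $B:=(1+10\alpha)^{2L}=\alpha^{-o(1)}$. Over the block,
\[
\alpha\sum_i\epsilon_i\le O(\alpha L\,\alpha^{1/5})+O(\alpha L/\ell)\,\alpha^{-o(1)}\le\alpha^{1/5-o(1)}.
\]
Since $|\prod r_i-1|\le\prod(1+\epsilon_i)-1$, each row of $\cK-\cK^0$ has norm at most
\[
\prod_i(1+10\alpha+5\alpha\epsilon_i)-B\le B\big(e^{5\alpha\sum_i\epsilon_i}-1\big)\le\alpha^{1/5-o(1)}.
\]

Next we compare the rows of $\cK^0$. Consider paths whose first label in the block is $0$ and which have at least $L$ zero labels in the block. Their final state does not depend on the initial state. Their weight depends on it only through one factor $1-\beta_j=1+O(\alpha)$. All other paths have total absolute weight at most $B(5\alpha+4^L(5\alpha)^L)$. So any two rows of $\cK^0$ differ by at most $\alpha^{1-o(1)}$. Consequently, every row of $\cK$ is within $\alpha^{1/6}$ of a single measure $\nu$ with mass $1$ and norm at most $B$.

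Suppose that a measure $\mu$ on states has mass $Z>0$ and norm at most $4BZ$. Then $\mu\cK$ is within $4BZ\alpha^{1/6}\le Z/2$ of $Z\nu$. Its mass $Z'$ is therefore at least $Z/2$, and its norm is at most $2BZ\le4BZ'$. The initial measure satisfies the hypothesis. By induction over the blocks, \eqref{eq:paths} is positive.

\emph{Step 4: the rate.} We use this $P$ in \eqref{eq:Ctilde}. Since $g\ge g_L$ and $\phi_L\ge f$,
\[
\tilde C(\alpha)\ge(1+\alpha)\big(Q(\phi_L)-D(Q)\big)\ge(1+\alpha)\Pi(f).
\]
Lemma \ref{lem:pressure}(ii) and the bound $\|\chi\|_1\le2^{-\ell_0}$ finish the proof.
\end{proof}

\subsection{Converse}

The converse uses one linear inequality that all output laws obey and that the maximizer $Q_{\phi_L}$ violates.

\begin{lemma}\label{lem:constraint}
Every output law $Q$ satisfies $Q(0^a10^a)\ge\frac\alpha2Q(0^{2a+2})$ for all $a\ge1$.
\end{lemma}
\begin{proof}
Realize $Q$ as in the proof of Lemma \ref{lem:rate}, and consider the realizations whose output begins with $0^{2a+2}$. If position $a+1$ holds an inserted bit, change that bit to $1$. If position $a+2$ holds one, do the same there. If neither does, position $a+1$ holds an input bit that is not followed by an insertion, and we insert a $1$ after it.

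Each of these three maps is injective and produces $0^a10^a$ at a fixed position. The first two preserve probability, and the third multiplies it by $\alpha/(2(1-\alpha))$. By stationarity,
\[
Q(0^{2a+2})\le\Big(2+\frac{2(1-\alpha)}\alpha\Big)Q(0^a10^a)=\frac2\alpha\,Q(0^a10^a).\qedhere
\]
\end{proof}

\begin{lemma}[Converse]\label{lem:conv}
We have $\tilde C(\alpha)\le M_L-4^{-\ell_1}\exp(-\alpha^{-o(1)})$.
\end{lemma}
\begin{proof}
Put $a=\ell_1$, and define $\xi\in\cF_L$ by
\[
\xi(y)=\mathbf 1\{y_1^{2a+1}=0^a10^a\}-\frac\alpha2\,\mathbf 1\{y_1^{2a+2}=0^{2a+2}\}.
\]
For every stationary $P$ with output law $Q$, we have $Q(\xi)\ge0$ and $P(g)\le P(g_L^+)=(1+\alpha)Q(Vg_L^+)$. By \eqref{eq:Ctilde},
\[
\tilde C(\alpha)\le(1+\alpha)\,\Pi(Vg_L^++\xi/L).
\]
By \eqref{eq:mono}, \eqref{eq:Vnorm} and Lemma \ref{lem:local}, $\|Vg_L^+\|_\infty\le\alpha^{1-o(1)}$ and $\|Vg_L^+-\phi_L\|_1=O(e^{-\kappa L})$. Lemma \ref{lem:pressure}(ii) then gives
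\begin{equation}\label{eq:dual}
\tilde C(\alpha)\le(1+\alpha)\,\Pi(\phi_L+\xi/L)+O(e^{-\kappa L}).
\end{equation}

For $0\le t\le1/L$, write $Q^t=Q_{\phi_L+t\xi}$. Since $|\xi|\le1$, we have $|\nabla(t\xi)|\le2$. We apply Lemmas \ref{lem:pressure}(iii) and \ref{lem:nabla} twice. First remove the $1$ from $0^a10^a$. Since $J_\theta$ is nondecreasing in each variable, this gives
\[
Q^t(0^a10^a)=O(e^{-J_\theta(a,a)})\,Q^t(0^{2a}).
\]
Then remove two interior zeros from $0^{2a+2}$. Here $J_\theta=0$, so $Q^t(0^{2a})=O(1)\,Q^t(0^{2a+2})$. By Lemma \ref{lem:threshold}, it follows that $Q^t(0^a10^a)=O(\alpha^2)\,Q^t(0^{2a+2})$. With Lemma \ref{lem:pressure}(i), we obtain
\[
\frac d{dt}\Pi(\phi_L+t\xi)=Q^t(\xi)\le-\frac\alpha4\,Q^t(0^{2a+2})\le-4^{-a}\exp(-\alpha^{-o(1)}).
\]
Integrate over $[0,1/L]$ and substitute in \eqref{eq:dual}. The factor $1/L$ is absorbed in $\exp(-\alpha^{-o(1)})$. The error $O(e^{-\kappa L})$ is negligible because $a=o(L)$.
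\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:ach} and \ref{lem:conv} give
\[
M_L-\tilde C(\alpha)=4^{-(\lambda+O(\ln\lambda))/\alpha}.
\]
We have $S_N-C=(s_N-M_L)+(M_L-\tilde C)$. Both parts now follow from Lemma \ref{lem:series}. In part (b), the term $s_N-M_L$ is negligible because $2>\ln4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(a) Let $N_0=\lceil4/\alpha\rceil$. Theorem \ref{thm:main}(b) applies to $S_{N_0}$ at every $t\in[\alpha/2,\alpha]$, which gives the upper bound. At $t=\alpha$, it also gives the lower bound for $N_0\le N\le\kappa_0\Lambda/\alpha$.

For $N<N_0$, let $\epsilon$ be the maximum error of $S_N$ on $[\alpha/2,\alpha]$. The difference $S_{N_0}-S_N$ is a polynomial of degree at most $N_0$. On $[\alpha/2,3\alpha/4]$, its modulus is at most $\epsilon+4^{-(4/3-o(1))\lambda/\alpha}$. By Bernstein's lemma, its modulus at $\alpha$ exceeds this bound by a factor of at most $e^{O(1/\alpha)}$. Hence
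\[
S_{N_0}(\alpha)-C(\alpha)\le e^{O(1/\alpha)}\big(\epsilon+4^{-(4/3-o(1))\lambda/\alpha}\big).
\]
Comparison with \eqref{eq:gap} gives the required lower bound on $\epsilon$.

(b) If $\sum c_k\alpha^k$ has radius of convergence zero, there is nothing to prove. Otherwise $|c_k|\le b^k$ for some constant $b$. For small $\alpha$, the terms after $N=\lceil2/\alpha\rceil$ then have absolute sum at most $(b\alpha)^{2/\alpha}$. This is negligible compared with \eqref{eq:gap}, so $\lim_NS_N(\alpha)>C(\alpha)$.

(c) Suppose that such a representation exists. Coefficients of an asymptotic expansion in the functions $\alpha^k(\ln\alpha)^j$ are unique. By Theorem \ref{thm:main}(a), we must have $f_1(\alpha)=\alpha$ and $f_j=0$ for $j\ge2$ near $0$. Moreover, $f_0(\alpha)-\ln2-(1-\alpha)\ln(1-\alpha)$ has Taylor series $\sum c_k\alpha^k$. Then $S_N(\alpha)\to C(\alpha)$ for all small $\alpha$, contradicting (b).

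The uniform input has a uniform output law. By Lemma \ref{lem:rate}, its rate is $\ln2-h(\alpha)+\lim_n\E g_n$. By \eqref{eq:L1}, the polynomials $\E g_n$ converge uniformly on $|\alpha|\le r$, so their limit is analytic at $0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The expansion of the binary insertion channel capacity at $\alpha=0$ can be continued to every order, but for small $\alpha>0$ it does not sum to the capacity. Its partial sums with between $2/\alpha$ and $\kappa_0\Lambda/\alpha$ terms all exceed the capacity by $4^{-(1+o(1))\lambda/\alpha}$. The excess is caused by a constraint that no coefficient detects: the sender cannot prevent the channel from breaking a long run. Our achievability and converse bounds agree on the leading term of this exponent.

Two questions remain open. One is whether the series has a positive radius of convergence. The other is the size of the corresponding gap, if there is one, for Gallager's insertion model and for larger alphabets.

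\end{document}
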